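# Second-Order Minimax Rates for Survival Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the right-censoring model with finite follow-up, Bernstein–von Mises theorems give credible bands for the survival curve the same first-order radius $q_\alpha/\sqrt n$ as Kaplan–Meier bands of the same shape. In simulations the credible bands are visibly narrower. We show that this gain is real and find its best possible order. For log-hazards in a known Hölder ball of smoothness $\beta>1/2$, a regular censoring law and a prescribed band shape, the minimax radius of a confidence band is $(q_\alpha-\gamma_n^*)/\sqrt n$, with $\gamma_n^*\asymp n^{-1/(4\beta+2)}$. For $\beta\le1$ this order is attained by a slightly enlarged credible band from an independent Gamma histogram prior, and for $\beta>1$ by a projection of such a posterior. No band centred at the Kaplan–Meier estimator attains it. We also obtain the second-order term of the histogram credible radius with its exact constant.

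## 1. Introduction

Confidence bands summarise what a study has learned about a whole survival curve. Classical bands, such as that of Hall and Wellner [12], are drawn around the Kaplan–Meier estimator. Bayesian bands often start instead from a model for the hazard rate, typically a random histogram. It is natural to ask what is gained by modelling the hazard when the target is the survival curve.

Castillo and van der Pas [4] proved a Bernstein–von Mises theorem for such priors. It shows that the credible bands are asymptotically valid, and also that nothing is gained to first order. Their simulations suggest more. In one scenario, with administrative censoring only, the credible band and the Hall–Wellner band have the same limit. Yet at $n=200$ the reported areas are $0.14$ and $0.19$, with coverages $0.95$ and $0.96$. First-order theory cannot say whether this is a real advantage, or how much more could be gained.

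Related work falls into three groups. Bernstein–von Mises theorems are also known for neutral to the right priors [14], for the Cox model [18] and for fiducial distributions [6]. First-order minimaxity of the empirical distribution function and of the Kaplan–Meier estimator is due to Dvoretzky, Kiefer and Wolfowitz [8], Millar [17] and Wellner [22]. Second-order gains from smoothing a distribution function were found by Reiss [20] and Falk [9], and Golubev and Levit [11] gave the minimax theory. These last results concern quadratic losses, where the relative gain is of order $n^{-1/(2\beta+1)}$. We know of no second-order minimax result for the supremum norm, which is the loss relevant to bands, even without censoring.

This paper has two goals. The first is to describe the credible band to second order. With $K$ bins its radius is reduced by an explicit relative amount of order $K^{-1/2}$. Once the bins resolve the hazard, its coverage error is of smaller order than this. The second goal is to show that no procedure can gain more in order. The optimal relative gain, $n^{-1/(4\beta+2)}$, is the square root of the gain for quadratic loss. For Lipschitz hazards it is $n^{-1/6}$, which explains why it is visible at practical sample sizes.

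The constant in our expansion is the one found by Siegmund [21] and by Asmussen, Glynn and Pitman [2] for discretely observed Brownian motion, and we borrow the Bessel process argument of [2]. Its interpretation as a shift of the boundary appears in [3, 10]. The lower bound follows the classical route through Anderson's inequality [1]. The difficulty is that a polynomial number of parameters must be handled with polynomial accuracy, under a prior confined to a Hölder ball. We use a coordinatewise coupling of the posterior, and we measure the cost of the confinement only where the Brownian path is closest to the boundary.

Section 2 introduces the model, and Section 3 gives the priors and the minimax theorem. Section 4 states the two results behind that theorem. Section 5 compares them with the simulations of [4], and Section 6 is a discussion. Proofs are in Sections 7–9.

## 2. The survival model with independent right censoring

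We observe $n$ i.i.d. pairs $Y_i=T_i\wedge C_i$, $\delta_i=1\{T_i\le C_i\}$, where $T_i$ and $C_i$ are independent and $C_i\le1$. The survival time has hazard $\lambda$, cumulative hazard $\Lambda=\int_0^\cdot\lambda$ and survival function $S=e^{-\Lambda}$. Put $\bar G(t)=P(C_1\ge t)$. For a constant $L\ge1$ we assume:

**(M)** $\bar G$ is $L$-Lipschitz on $[0,1]$ and $\bar G(1)\ge1/L$.

This allows purely administrative censoring. The hazard belongs to
$$\mathcal H(\beta,L)=\{\lambda:\|\log\lambda\|_\beta\le L\}.$$
The Hölder norm $\|\cdot\|_\beta$ is the sum of the supremum norms of the derivatives of orders $0,\dots,l=\lceil\beta\rceil-1$ and of the $(\beta-l)$-Hölder constant of the last one.

*Bands.* Fix $\alpha\in(0,1)$ and a positive $C^1$ function $w$ on $[0,1]$, the shape of the band. Write $\|\varphi\|_w=\sup|\varphi|/w$. A band is a set $\{S:\|S-\hat S\|_w\le\hat r\}$, where $\hat S$ and $\hat r$ depend on the data. The bands of [4] have $w=1$.

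Let $M=\bar GS$ and $U(t)=\int_0^t\lambda/M$. With $W$ a standard Brownian motion, set
$$Z(t)=\frac{S(t)}{w(t)}W(U(t)),\qquad \sigma(t)=\frac{S(t)}{w(t)}\sqrt{U'(t)},\qquad H(x)=P(\|Z\|_\infty\le x).$$
The efficient first-order radius is $q_\alpha/\sqrt n$, where $q_\alpha=q_\alpha(\lambda)$ solves $H(q_\alpha)=1-\alpha$.

We say that a band has *gain* $\gamma$ if
$$P_\lambda\Big(\|\hat S-S\|_w\le\hat r\le\frac{q_\alpha(\lambda)-\gamma}{\sqrt n}\Big)\ge1-\alpha\qquad\text{for all }\lambda\in\mathcal H(\beta,L).\tag{1}$$
Such a band is in particular an honest confidence band. Let $\gamma_n^*$ be the supremum of the gains of all bands, including those that use knowledge of $\bar G$.

*Notation.* We put $N(t)=\sum_i\delta_i1\{Y_i\le t\}$, $\bar Y(t)=\sum_i1\{Y_i\ge t\}$ and
$$\varepsilon_n=n^{-1/(4\beta+2)}.$$
The letters $c,C$ denote positive constants that do not depend on $n$ or on the number of bins. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

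## 3. Prior distributions and glimpse of the results

### 3.1. Two families of posteriors

Divide $[0,1]$ into $K$ bins $I_k$ of length $h=1/K$. For $m\ge1$, let $\mathcal P\varphi=\mathcal P_{K,m}\varphi$ be defined on each bin as the polynomial of degree at most $m$ such that $\varphi-\mathcal P\varphi$ vanishes at both endpoints and is orthogonal to the polynomials of degree at most $m-2$. For $m=1$ this is linear interpolation. In general, $(\mathcal P\varphi)'$ is the $L^2$ projection of $d\varphi$ on piecewise polynomials of degree $m-1$.

The operator $\mathcal P$ is bounded for the supremum norm and reproduces polynomials of degree $m$. Hence
$$\sup_{I_k}|\varphi-\mathcal P\varphi|\le C\operatorname{osc}_{I_k}\varphi,\qquad \|\Lambda-\mathcal P\Lambda\|_\infty\le Ch^{1+\beta}\quad\text{if }\lambda\in\mathcal H(\beta,L),\ m\ge\beta.\tag{2}$$

**(H)** *Independent Gamma histograms, for $\beta\le1$.* The hazard is constant on each bin, with i.i.d. $\mathrm{Gamma}(a,b)$ heights. The parameters $a,b>0$ may depend on $n$. They are bounded and satisfy
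$$(a+b)^2K^{5/2}=o(n).\tag{3}$$
Under the posterior the heights are independent $\mathrm{Gamma}(d_k+a,\mathcal T_k+b)$, where $d_k=\int_{I_k}dN$ and $\mathcal T_k=\int_{I_k}\bar Y$. In this case $m=1$.

**(S)** *Smoothed histograms, for any $\beta>1/2$.* Take the same type of prior with $K'=\lceil\sqrt n\,\rceil$ bins and $a=b=1/K'$. Apply $\mathcal P_{K,m}$, with $m=\lceil\beta\rceil$, to the posterior draws of the cumulative hazard.

In both cases, let $\Lambda^*$ be the resulting draw, $\hat\Lambda$ its posterior mean, and $\hat S=e^{-\hat\Lambda}$. The credible radius $\hat r$ is the posterior $(1-\alpha)$-quantile of $\|e^{-\Lambda^*}-\hat S\|_w$.

### 3.2. A glimpse of the results

**Theorem 1.** *Let $\beta>1/2$ and assume* **(M)**. *If $\beta>1$, assume also $\|\bar G\|_\beta<\infty$. Then, for all large $n$,*
$$c\,n^{-1/(4\beta+2)}\le\gamma_n^*\le C\,n^{-1/(4\beta+2)}.$$
*The left inequality is achieved by the band with centre $\hat S$ and radius $\hat r+c_1/\sqrt{nK}$, where $K=\lceil An^{1/(2\beta+1)}\rceil$. One uses* **(H)** *if $\beta\le1$ and* **(S)** *if $\beta>1$. The constants $A,c_1$ depend only on $\alpha,\beta,L,w$.*

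For this $K$, condition (3) always holds with $a=b=1/K$. It holds for any fixed $a,b$, as in [4], when $\beta>3/4$.

## 4. Main results

### 4.1. The credible band to second order

Let $\mathsf R$ be a two-sided Bessel process of dimension three started at $0$, and let $\phi$ be an independent uniform variable on $[0,1]$. Let $\mathcal P^\circ$ be the operator $\mathcal P$ for the bins $[k,k+1]$, $k\in\mathbb Z$. Define
$$\mathsf V(\mathsf R,\phi)=\min_{\mathbb R}\mathcal P^\circ[\mathsf R(\cdot-\phi)],\qquad\rho_m=E\,\mathsf V(\mathsf R,\phi).$$
For $m=1$, $\mathsf V=\min_k\mathsf R(k-\phi)$, and it is shown in [2] that
$$\rho_1=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826.$$
Lemma 5 shows that $0<\rho_m<\infty$ for every $m$. Put
$$H_K(x)=P\big(|Z(t)|\le x+\rho_m\sigma(t)/\sqrt K\ \text{ for all }t\in[0,1]\big),$$
and let $q_{\alpha,K}$ solve $H_K(q_{\alpha,K})=1-\alpha$. Then
$$\frac{\rho_m\min\sigma}{\sqrt K}\le q_\alpha-q_{\alpha,K}\le\frac{\rho_m\max\sigma}{\sqrt K}.\tag{4}$$

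**Theorem 2.** *Let $\beta>1/2$ and $n^{c_0}\le K\le n^{1/2-c_0}$ for some $c_0>0$. Use* **(H)**, *with $\beta\le1$, or* **(S)**. *The following hold uniformly over $\lambda\in\mathcal H(\beta,L)$ and over censoring laws satisfying* **(M)**.

*(i) With probability $1-O(1/n)$,*
$$\sqrt n\,\hat r=q_{\alpha,K}+o(K^{-1/2}).$$

*(ii) Uniformly in $y\in[0,1]$,*
$$P_\lambda\big(\|\hat S-S\|_w\le\hat r+y/\sqrt n\big)=H_K(q_{\alpha,K}+y)+o(K^{-1/2})+O(\sqrt n\,K^{-1-\beta}).$$

Take $y=0$ and $K\gg n^{1/(2\beta+1)}$. The unmodified credible band then has coverage $1-\alpha+o(K^{-1/2})$, while its radius is reduced at order $K^{-1/2}$. The reduction is therefore not paid for by undercoverage.

### 4.2. Lower bound

The converse is local. It holds around every smooth hazard, and for estimators that know the censoring law.

**Theorem 3.** *Let $\beta>1/2$ and $\eta>0$. Assume* **(M)**, *$\|\bar G\|_\beta<\infty$ and $\|\log\lambda_0\|_\beta<\infty$. Put*
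$$\mathcal N_n=\{\lambda:\|\log(\lambda/\lambda_0)\|_\beta\le\eta,\ \|\log(\lambda/\lambda_0)\|_\infty\le\varepsilon_n\},$$
*and let $H$ be computed at $\lambda_0$. For large $n$, uniformly for $x$ in a compact subset of $(0,\infty)$, every estimator $\tilde S$ satisfies*
$$\inf_{\lambda\in\mathcal N_n}P_\lambda\big(\sqrt n\|\tilde S-S\|_w\le x\big)\le H(x)+C\varepsilon_n.$$

### 4.3. Comparison with Kaplan–Meier bands

By the strong approximation of Major and Rejtő [16], the Kaplan–Meier process can be coupled with $S\cdot W\circ U$ to within $C\log^2n/\sqrt n$, with probability $1-O(1/n)$. By Lemma 1 below, a band centred at the Kaplan–Meier estimator then has gain $O(\log^2n/\sqrt n)$, however it is calibrated.

To match the radius in Theorem 1, such a band needs a number of additional patients of order at least $n\varepsilon_n$. For Lipschitz hazards this is $n^{5/6}$.

## 5. Comparison with published simulations

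Table 1 of [4] includes a piecewise linear hazard with administrative censoring only, $w=1$ and $\alpha=0.05$. There $Z$ is a time-changed Brownian bridge, $q_\alpha\approx1.358$ and $\sigma^2=\lambda S$. The largest deviation tends to occur near the median, where $\sigma^2=1.5$. Freezing $\sigma$ at this value in Theorem 2 suggests the area
$$\frac2{\sqrt n}\Big(1.358-0.5826\sqrt{1.5/K}\Big).\tag{5}$$
This is a hand approximation with no fitted parameter, and the proofs do not use it.

| $n$ | $K$ | First-order area | Hall–Wellner in [4] | Formula (5) | Independent Gamma in [4] |
|---|---|---|---|---|---|
| 200 | 7 | 0.192 | 0.19 | 0.154 | 0.15 |
| 200 | 4 | 0.192 | 0.19 | 0.142 | 0.14 |
| 2000 | 17 | 0.061 | 0.06 | 0.053 | 0.05 |
| 2000 | 7 | 0.061 | 0.06 | 0.049 | 0.05 |

In this scenario the second-order term accounts for the whole reported difference, to the precision of the table.

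## 6. Discussion

Modelling the hazard improves inference on the survival curve. The number of bins that gives the optimal order of improvement is, up to a logarithm, the number that [4] recommends for estimating a hazard of known smoothness.

Several questions remain. We determine the order of $\gamma_n^*$ but not its constant. The shape $w$ is prescribed, so we do not minimise area over shapes. The optimal band uses $\beta$ and $L$, and we do not study adaptation. The range $\beta\le1/2$ and the dependent Gamma prior of [4] are not covered.

## 7. Proofs of Theorems 1 and 2

We use the log-concavity of Gaussian measures, and of all measures with log-concave densities, without further reference.

### 7.1. A key proposition

**Lemma 1.** *Let $F$ be $H$, or $H_K$ with $K$ large, and let $q$ be its $(1-\alpha)$-quantile. Uniformly over the class, $F$ is Lipschitz on $[x_0,\infty)$ for each $x_0>0$, $q$ stays in a compact subset of $(0,\infty)$, and*
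$$|F(q+y)-(1-\alpha)|\ge c\min(|y|,1).$$

*Proof.* The function $\log F$ is concave and nondecreasing. The quantities $S/w$ and $U'$ are bounded above and away from zero. This gives the claim on $q$, as well as $F(x_0/2)\ge c$ and $F(x_1)\ge1-\alpha/2$ for some fixed $x_1\ge q+1$. The chord of $\log F$ over $[x_0/2,x_0]$ bounds its slope on $[x_0,\infty)$. Comparison with the chord over $[q,x_1]$ gives the last claim. ∎

The next result is proved in Section 9.

**Proposition 1.** *As $K\to\infty$, uniformly over the class and for $x$ in a compact subset of $(0,\infty)$,*
$$P\big(\|S\cdot\mathcal P(W\circ U)\|_w\le x\big)=H_K(x)+o(K^{-1/2}).$$

### 7.2. Gaussian approximation of histogram posteriors

We use two couplings of Komlós, Major and Tusnády [15], each valid with probability $1-O(1/n)$. The empirical process of $n$ i.i.d. real variables is uniformly within $C\log n/\sqrt n$ of the corresponding Brownian bridge. A centred standard Gamma process is within $C\log n$ of a Brownian motion on $[0,Cn]$. The second statement is their theorem for sums of exponential variables, combined with a union bound for increments over unit intervals.

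**Lemma 2.** *Let $\beta\le1$. Consider the Gamma histogram posterior with $K\le2\sqrt n$ bins and bounded $a,b$. Put $\Delta_n=(\sqrt{K/n}+1/K)\log n$.*

*(a) For data in an event of probability $1-O(1/n)$, the posterior draw can be coupled with $W$ so that, with probability $1-O(1/n)$,*
$$\|\sqrt n(\Lambda^*-\hat\Lambda)-\mathcal P_{K,1}(W\circ U)\|_\infty\le C\Delta_n.$$

*(b) The data can be coupled with $W$ so that, with probability $1-O(1/n)$,*
$$\|\sqrt n(\hat\Lambda-\Lambda)-\mathcal P_{K,1}(W\circ U)-g\|_\infty\le C\Delta_n+C\sqrt n\,h^{1+\beta}.$$
*Here $g$ is deterministic and linear on each bin, $g(0)=0$, and its increments over bins are $O((a+b)/\sqrt n)$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities, with probability $1-O(1/n)$,
$$\|\bar Y/n-M\|_\infty\le C\sqrt{\log n/n},\qquad\max_k\Big|d_k-n\int_{I_k}\lambda M\Big|\le C\sqrt{nh\log n}.$$
We work on this event. With $M_k=\int_{I_k}M$,
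$$\frac h{\mathcal T_k+b}=\frac h{nM_k}\Big(1+O\big(\sqrt{\log n/n}\big)\Big).\tag{6}$$

(a) Both processes are linear on bins, so it suffices to consider the grid points. There $\sqrt n(\Lambda^*-\hat\Lambda)$ is a partial sum of centred $\mathrm{Gamma}(d_k+a,1)$ variables with weights $\sqrt n\,h/(\mathcal T_k+b)$. These weights are monotone in $k$ and are $O(n^{-1/2})$.

Realise the Gamma variables as successive increments of one Gamma process, and apply the coupling and summation by parts. Up to $O(\log n/\sqrt n)$, we obtain the partial sums of $\hat\sigma_k\xi_k$, where the $\xi_k$ are i.i.d. standard normal and
$$\hat\sigma_k^2=\frac{nh^2(d_k+a)}{(\mathcal T_k+b)^2}=\Big(1+O\big(\sqrt{K\log n/n}+h\big)\Big)\int_{I_k}U'.$$
The last equality uses that $M$ is Lipschitz. Replacing $\hat\sigma_k^2$ by $\int_{I_k}U'$ changes the partial sums by a Gaussian martingale of total variance $O(K\log n/n+h^2)$. Its maximum is $O(\Delta_n)$ with the required probability.

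(b) Let $\mathfrak M=N-\int_0^\cdot\lambda\bar Y$, and let $\bar\lambda_k$ be the average of $\lambda$ on $I_k$. The increment of $\hat\Lambda-\Lambda$ over $I_k$ is
$$\frac h{\mathcal T_k+b}\Big\{\int_{I_k}d\mathfrak M+\int_{I_k}(\lambda-\bar\lambda_k)\bar Y+(a-b\bar\lambda_k)\Big\}.$$
The second term in braces is at most $Ch^{1+\beta}\operatorname{osc}_{I_k}\bar Y$ in absolute value. These oscillations sum to at most $n$, so its total contribution is $O(h^{1+\beta})$.

The first term in braces is $O(\sqrt{nh\log n})$ and the third is bounded. By (6), their weights can be replaced by $h/(nM_k)$ at total cost $O(\Delta_n/\sqrt n)$. The third term then defines $g/\sqrt n$.

The process $\mathfrak M/\sqrt n$ is a linear function of the empirical process of the variables $Y_i+2(1-\delta_i)$, and this function is bounded for the supremum norm. So $\mathfrak M/\sqrt n$ is within $C\log n/\sqrt n$ of a centred Gaussian process $\mathbb G$ with the same covariance, $\int_0^{s\wedge t}\lambda M$. The weights $h/M_k$ are monotone and bounded, so summation by parts preserves this accuracy.

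Now $\int_0^\cdot d\mathbb G/M$ has the law of $W\circ U$, and $h/M_k=1/M+O(h)$ on $I_k$. This last replacement costs $O(h\sqrt{\log n})$. We have proved (b) at the grid points, and (2) extends it to $[0,1]$. ∎

### 7.3. Proof of Theorem 2

Put $B_n=\sqrt n\,h^{1+\beta}$. We claim that, uniformly on $[0,1]$ and with the probabilities stated in Lemma 2,
$$\sqrt n(\Lambda^*-\hat\Lambda)=\mathcal P(W\circ U)+o(\sqrt h),\tag{7}$$
$$\sqrt n(\hat\Lambda-\Lambda)=\mathcal P(W\circ U)+g+O(B_n)+o(\sqrt h).\tag{8}$$
Under **(H)** this is Lemma 2, since $\Delta_n=o(\sqrt h)$.

Under **(S)**, apply Lemma 2 with $K'$ bins and smoothness $\beta\wedge1$. Together with the modulus of continuity of $W$, it places both unprojected processes within $Cn^{-1/4}\log n=o(\sqrt h)$ of $W\circ U$. Applying $\mathcal P$ and (2) gives (7) and (8), with $g=0$.

By (7) and (8), $\|\Lambda^*-\hat\Lambda\|_\infty\le C\sqrt{\log n/n}$ and $\|\hat\Lambda-\Lambda\|_\infty\le C(\sqrt{\log n/n}+h^{1+\beta})$. Expanding the exponential gives
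$$\sqrt n(e^{-\Lambda^*}-\hat S)=-S\cdot\mathcal P(W\circ U)+o(\sqrt h).$$
By Proposition 1 and Lemma 1, the posterior distribution function of $\sqrt n\|e^{-\Lambda^*}-\hat S\|_w$ is $H_K+o(\sqrt h)$ on compact subsets of $(0,\infty)$. The last claim of Lemma 1 gives (i).

For (ii) we may assume that $B_n$ is below a small constant, since otherwise there is nothing to prove. Expanding the exponential in (8) and using (i) reduces the problem to the probability of
$$\|S\cdot(\mathcal P(W\circ U)+g)\|_w\le q_{\alpha,K}+y+O(B_n)+o(\sqrt h).$$
Under **(H)**, this event says that the shifted vector of the $K$ increments of $W\circ U$ lies in a symmetric convex set. The squared Cameron–Martin norm of the shift is $s^2\le C(a+b)^2K^2/n$, which is $o(\sqrt h)$ by (3).

The shift does not increase the probability, by Anderson's inequality. It multiplies the probability by at least $e^{-s^2/2}$, by the Cameron–Martin formula and symmetry. So $g$ can be dropped, and Proposition 1 and Lemma 1 give (ii). ∎

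### 7.4. Proof of Theorem 1

Let $\sigma_*>0$ be a lower bound for $\sigma$ over the class, and put $c_1=\rho_m\sigma_*/2$. By Theorem 2(ii) and Lemma 1, the enlarged band has coverage at least
$$1-\alpha+\big(cc_1-CA^{-\beta-1/2}-o(1)\big)K^{-1/2}.$$
For large fixed $A$ this exceeds $1-\alpha+c'K^{-1/2}$. By Theorem 2(i) and (4), its radius is at most $(q_\alpha-c_1/(2\sqrt K))/\sqrt n$ with probability $1-O(1/n)$. So (1) holds with $\gamma=c_1/(2\sqrt K)\asymp\varepsilon_n$.

Conversely, apply Theorem 3 with $\lambda_0=1$ and $\eta=L$, so that $\mathcal N_n\subset\mathcal H(\beta,L)$. On $\mathcal N_n$, the functions $S$ and $U'$ are within a factor $1+C\varepsilon_n$ of their values at $\lambda_0$. Increasing $U'$ adds an independent centred Gaussian process to $W\circ U$. Anderson's inequality therefore gives $q_\alpha(\lambda)\le q_\alpha(\lambda_0)+C\varepsilon_n$.

Suppose a band has gain $\gamma>0$. Decreasing $\gamma$ preserves (1), so we may take $\gamma\le q_\alpha(\lambda_0)/2$. Theorem 3 gives
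$$1-\alpha\le H\big(q_\alpha(\lambda_0)+C\varepsilon_n-\gamma\big)+C\varepsilon_n.$$
By Lemma 1, $\gamma\le C'\varepsilon_n$. ∎

## 8. Proof of the lower bound

In this section $U$, $M_0$ and $S_0$ refer to $\lambda_0$, and $V=U(1)$.

### 8.1. The prior

Choose $\kappa\in(0,1/2)$ with $\beta-\kappa>1/2$. Let $h=2^{-J}$, where $J$ is the largest integer with $\sqrt n\,h^{\beta+1/2}\ge A$, for a large constant $A$. Then
$$\sqrt h\asymp\varepsilon_n,\qquad e_n:=h^{\beta-\kappa}\le n^{-c}\sqrt h\quad\text{for large }n.$$

Let $(\psi_i)$ be a sufficiently smooth orthonormal wavelet basis of $L^2[0,V]$, as constructed in [5]. We count the scaling functions in the lowest level and put $\Psi_i=\int_0^\cdot\psi_i$. For $i$ of level $j$, both $\psi_i$ and $\Psi_i$ vanish outside an interval $J_i$ of length at most $C2^{-j}$. At each level these intervals have bounded overlap. The supremum norm and total variation of $\psi_i$ are $O(2^{j/2})$, and
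$$\|\Psi_i\|_\infty\le C2^{-j/2},\qquad\|\psi_i\|_\beta\le C2^{j(\beta+1/2)}.$$

For $j\le J$ define
$$R_j=2^{(1/2+\kappa)(J-j)},\qquad s_j=2^{\kappa(J-j)/4}.$$
For the indices $i$ of level $j\le J$, let the $\theta_i$ be independent and uniform on $[-R_j,R_j]$. Put
$$\varphi_i=\frac{\psi_i\circ U}{M_0},\qquad\lambda_\theta=\lambda_0\exp\Big(n^{-1/2}\sum_i\theta_i\varphi_i\Big).$$
The $\varphi_i$ are orthonormal in $L^2(\lambda_0M_0\,dt)$, and $\int_0^t\varphi_i\lambda_0=\Psi_i(U(t))$.

Composition with $U$ and division by $M_0$ are bounded operations for the $\beta$-Hölder norm. Summing over levels gives
$$\|\log(\lambda_\theta/\lambda_0)\|_\beta\le\frac CA\sum_{j\le J}2^{-(\beta-\kappa)(J-j)},\qquad\|\log(\lambda_\theta/\lambda_0)\|_\infty\le Ce_n.$$
For large $A$ and $n$, the prior is thus supported in $\mathcal N_n$. It suffices to bound the expected posterior probability of $\{\sqrt n\|\tilde S-S_\theta\|_w\le x\}$.

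### 8.2. Coupling the posterior with a product measure

For $p=2$, the following lemma is the transport–information inequality of Otto and Villani [19].

**Lemma 3.** *Let $\mu$ be the law $N(z,1)$ conditioned on $[-R,R]$. Let $\nu$ have a positive $C^1$ density with respect to $\mu$, whose logarithm has derivative $u$. The increasing map $T$ that sends $\nu$ to $\mu$ satisfies*
$$\|\mathrm{id}-T\|_{L^p(\nu)}\le\|u\|_{L^p(\nu)},\qquad p\ge2.$$

*Proof.* Let $\vartheta\sim\nu$, $\Delta=\vartheta-T(\vartheta)$ and $\chi(s)=|s|^{p-2}s$. The difference $\Delta$ vanishes at $\pm R$. Integration by parts under $\nu$ and under $\mu$ gives, respectively,
$$E[\chi(\Delta)(u-\vartheta+z)]=E[\chi'(\Delta)(T'-1)],\qquad E[\chi(\Delta)(z-T)]=E[\chi'(\Delta)(1-1/T')].$$
Subtracting, $E[\chi(\Delta)(u-\Delta)]=E[\chi'(\Delta)(T'+1/T'-2)]\ge0$. Hölder's inequality concludes the proof. ∎

The log-likelihood is $\ell(\theta)=\int\log\lambda_\theta\,dN-\int\lambda_\theta\bar Y$, so
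$$-\partial_i\partial_{i'}\ell=\int\varphi_i\varphi_{i'}\lambda_\theta\bar Y/n.$$
The event $\Omega_n=\{\|\bar Y/n-M_0\|_\infty\le Ce_n\}$ has probability at least $1-1/n$ under every $\theta$. On $\Omega_n$, throughout the support of the prior,
$$\|\nabla^2\ell+I\|_{\rm op}\le Ce_n.$$
The posterior $\Pi$ is then strongly log-concave, with constant at least $1/2$. By the standard concentration inequality for such measures, each $1$-Lipschitz function $F$ satisfies $\Pi(|F-E_\Pi F|>y)\le2e^{-y^2/4}$.

Put
$$z_i=E_\Pi(\partial_i\ell+\theta_i),\qquad u_i=\partial_i\ell+\theta_i-z_i.$$
Each $u_i$ is centred and $Ce_n$-Lipschitz, so $\|u_i\|_{L^p(\Pi)}\le C_pe_n$. Let $\mu_i$ be $N(z_i,1)$ conditioned on $[-R_j,R_j]$. The logarithm of the density of $\Pi$ with respect to $\bigotimes_i\mu_i$ has partial derivatives $u_i$.

Order the indices. The conditional law of $\theta_i$ given its predecessors has a density with respect to $\mu_i$, whose logarithmic derivative is $E_\Pi[u_i\mid\theta_{\le i}]$. Applying Lemma 3 successively produces $\theta'\sim\bigotimes_i\mu_i$ with $\|\theta_i-\theta_i'\|_p\le C_pe_n$ for every $i$. For $p>2$, it follows that
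$$\Big\|\sup_v\Big|\sum_i(\theta_i-\theta_i')\Psi_i(v)\Big|\Big\|_p\le C_p\sum_j2^{-j/2}2^{j/p}e_n\le C_p'e_n.\tag{9}$$

Next we linearise the survival function. Let
$$F_t(\theta)=\sqrt n\,S_\theta(t)+S_0(t)\sum_i\theta_i\Psi_i(U(t)).$$
Then $\partial_iF_t=\int_0^t\varphi_i\,\{S_0(t)\lambda_0-S_\theta(t)\lambda_\theta\}$, so Bessel's inequality gives $|\nabla F_t|\le Ce_n$. Moreover, $F_t$ is $C\sqrt n$-Lipschitz in $t$. Concentration and a union bound over a grid of $n^2$ times give
$$\sup_t|F_t-E_\Pi F_t|\le Ce_n\sqrt{\log n}$$
with posterior probability at least $1-1/n$.

Combine this with (9) and Markov's inequality for large $p$. On $\Omega_n$ there is a function $\tilde g$, depending only on the data, such that
$$\Pi\big(\sqrt n\|\tilde S-S_\theta\|_w\le x\big)\le P\Big(\Big|\sum_i\theta_i'\Psi_i-\tilde g\Big|\le f\text{ on }[0,V]\ \Big|\ \text{data}\Big)+C\sqrt h,\tag{10}$$
where $f=(x+C\sqrt h)\,(w/S_0)\circ U^{-1}$.

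### 8.3. The cost of the bounded support

Call an index $i$ of level $j\le J$ *bad* if $\Omega_n$ holds and $|z_i|>R_j-s_j$. We claim that, under the joint law of $\theta$ and the data,
$$P(i\text{ is bad})\le Cs_j/R_j.\tag{11}$$
Indeed, $z_i=\theta_i+\partial_i\ell(\theta)-u_i$, and
$$P(\Omega_n,\ |u_i|>1)\le Ce_n^2\le Ch\le C/R_j.$$
Given $\theta$, the score $\partial_i\ell(\theta)$ has second moment $\int\varphi_i^2\lambda_\theta\bar GS_\theta\le2$. Since $\theta_i$ is uniform, Chebyshev's inequality gives
$$P\big(|\theta_i|+|\partial_i\ell|>R_j-s_j-1\big)\le\frac1{R_j}\Big(s_j+1+\int_0^\infty\min(1,2/y^2)\,dy\Big).$$
This proves (11).

Let $W=\sum_i\xi_i\Psi_i$ be a Brownian motion independent of the data, where the sum is over all levels and $\xi_i=\int\psi_i\,dW$. Call $i$ *kept* if its level $j$ is at most $J$, it is not bad, and $|\xi_i|\le s_j$. Put
$$\tilde W=\sum_{i\text{ kept}}\xi_i\Psi_i.$$

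Fix data in $\Omega_n$. If $i$ is not bad, the density of $\theta_i'-z_i$ is at least the standard normal density on $[-s_j,s_j]$. We can therefore realise $\theta_i'-z_i$ as $\xi_i$ when $i$ is kept, and as an independent variable otherwise.

Condition on the set of kept indices and on the other coordinates. The kept coordinates then have a symmetric log-concave law, and the event in (10) is a convex set $\mathcal A$ in these coordinates. The sets $\mathcal A$ and $-\mathcal A$ have the same probability, so $(\mathcal A-\mathcal A)/2$ has at least that probability. On the latter set, $|\tilde W|\le f$.

The expectation of (10) is therefore at most $P(|\tilde W|\le f)+C\sqrt h$. Theorem 3 now follows from Lemma 1 and the next result, which is proved in Section 9.

**Proposition 2.** *If the set of bad indices is independent of $W$ and satisfies* (11), *then*
$$P(|\tilde W|\le f\text{ on }[0,V])\le P(|W|\le f\text{ on }[0,V])+C\sqrt h.$$

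## 9. Brownian motion near a boundary

We use the clock $v=U(t)\in[0,V]$, $V=U(1)$, and transport the bins and the operator $\mathcal P$ to it. Put
$$f=x\,(w/S)\circ U^{-1},\qquad u=U'\circ U^{-1}.$$
Over the parameters considered, $f$, $f'$ and $u$ are uniformly bounded and equicontinuous. Also $f\ge f_*>0$ and $u\ge c$. The bins have lengths between $ch$ and $Ch$.

### 9.1. Two lemmas

**Lemma 4.** *Let $0<v_0<v_1\le V$ and $\omega=\sup_{[v_0,v_1]}|W-W(v_0)|$. Let $y,y'$ be random variables such that $(y,y',\omega)$ is independent of $W$ on $[0,v_0]$. Let $\mathcal E$ be the event that $W(v_0)$ lies between $y$ and $y'$.*

*(a) If $\min(y,y')\ge f_*-C\omega$, then for $p>1$,*
$$P(\mathcal E)\le C_pv_0^{-1/2}e^{-c_p/v_1}\|y-y'\|_p.$$

*(b) In all cases,*
$$P\Big(\mathcal E,\ \sup_{[0,v_0]}|W|>f_*\Big)\le Cv_0^{-1/2}e^{-c/v_0}\|y-y'\|_1.$$

*Proof.* (a) Condition on $(y,y',\omega)$. If $C\omega\le f_*/2$, the density of $W(v_0)$ between $y$ and $y'$ is at most $v_0^{-1/2}e^{-f_*^2/(8v_0)}$. Otherwise bound it by $v_0^{-1/2}$, and use Hölder's inequality with $P(C\omega>f_*/2)\le Ce^{-c/v_1}$.

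(b) By the reflection principle, the density of $W(v_0)$ on the event $\{\sup_{[0,v_0]}|W|>f_*\}$ is at most $v_0^{-1/2}e^{-f_*^2/(2v_0)}$. ∎

**Lemma 5.** *Let $I=[v_0,v_1]\subset[0,V]$. Put $X=(W-f)-(W-f)(v_0)$, and let $\tau$ be the point of $I$ where $X$ is largest. Positivity of $f$ is not required.*

*(a) For all $p$ and $s>0$, the oscillation of $W$ on $[\tau-s,\tau+s]\cap[0,V]$ has $L^p$ norm at most $C_p\sqrt s$.*

*(b) If $I$ is a union of bins, then $D=\max_IX-\max_I\mathcal PX$ satisfies $\|D\|_p\le C_p\sqrt h$ for all $p$.*

*(c) In (b), let $K\to\infty$ along a sequence for which $I$ tends to a nondegenerate interval. Rescale $I$ to $[0,1]$, and suppose that $f,f',u$ converge uniformly. If $F_K$ are uniformly bounded path functionals that converge in Wiener probability, then*
$$E\Big[F_K(X)\Big(D-\rho_m\sqrt{hu(\tau)}\Big)\Big]=o(\sqrt h).$$

*(d) $0<\rho_m<\infty$.*

*Proof.* We use two classical facts. The time of the maximum of Brownian motion on an interval has the arcsine law, and given this time the two sides, seen from the maximum, are independent Brownian meanders [7]. The standard meander has density $\sqrt{\pi/2}/\mathsf R(1)$ with respect to the three-dimensional Bessel process [13]. This density has moments of all orders below $3$.

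Let $Q$ be a law under which $\tau$ is arcsine on $I$, $\mathsf R$ is an independent two-sided Bessel process, and
$$X(v)=\mathsf R(v_0-\tau)-\mathsf R(v-\tau).$$
The Cameron–Martin density for the drift $f$ has bounded moments of all orders. Hence the true law of $X$ has a density $\Theta$ with respect to its law under $Q$, and $E_Q\Theta^2\le C$. By the Cauchy–Schwarz inequality, it suffices to prove moment bounds under $Q$.

(a) Inside $I$, use Bessel scaling and the Lipschitz bound on $f$. The part of the window outside $I$ lies within distance $s$ of a fixed endpoint of $I$, where Brownian scaling applies.

(b) Under $Q$, $D=\min_I\mathcal P[\mathsf R(\cdot-\tau)]$. Let $\mathsf R_h=\mathsf R(h\,\cdot)/\sqrt h$, and let $\omega_k$ be its oscillation on $[k-C,k+C]$. By (2), on any bin that meets $\tau+h[k,k+1]$,
$$\mathcal P[\mathsf R(\cdot-\tau)]\ge\sqrt h\,(\mathsf R_h(k)-C\omega_k).$$
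Evaluating at $\tau$ for the upper bound, we obtain
$$-\sup_{k\in\mathbb Z}\big(C\omega_k-\mathsf R_h(k)\big)_+\le D/\sqrt h\le C\omega_0.$$
The $\omega_k$ have uniformly Gaussian tails, and $P(\mathsf R_h(k)\le s)\le Cs^3|k|^{-3/2}$. So, for fixed $y\ge0$ and $|k|\ge2$,
$$P\big(\mathsf R_h(k)\le C\omega_k+y\big)\le C_y(\log|k|/|k|)^{3/2}.\tag{12}$$
The power $3/4$ of this bound is summable. Hölder's inequality then gives $\sum_kE(C\omega_k-\mathsf R_h(k))_+^p<\infty$, which proves (b). The same argument bounds all moments of $\mathsf V$, uniformly in $\phi$. By (12), the minimum that defines $D$ is attained within $O_P(1)$ bins of $\tau$, and likewise for $\mathsf V$.

(c) Let $h_\tau$ be the length of the bin containing $\tau$, and $\phi_K$ the relative position of $\tau$ in that bin. Put $\mathsf R_K=\mathsf R(h_\tau\,\cdot)/\sqrt{h_\tau}$. Under $Q$, this is a two-sided Bessel process independent of $\tau$.

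By equicontinuity of $u$, we have $h_\tau/(hu(\tau))\to1$, and the change of clock is asymptotically affine on any bounded number of bins around $\tau$. The localisation and moment bounds in (b) therefore give
$$D/\sqrt{h_\tau}-\mathsf V(\mathsf R_K,\phi_K)\to0\quad\text{in every }L^p(Q).$$
The variables $\Theta F_K\sqrt{u(\tau)}$ converge in probability and are bounded in $L^2(Q)$, so they converge in $L^{3/2}(Q)$. It remains to show that $\mathsf V(\mathsf R_K,\phi_K)-\rho_m\to0$ weakly in $L^3(Q)$.

Write the two halves of $\mathsf R$ as norms of three-dimensional Brownian motions. Consider test variables $g(\tau)\Xi$, where $g$ is continuous and $\Xi$ is a bounded function of the increments of these motions after some time $s>0$. Their linear span is dense in $L^{3/2}(Q)$.

Up to an error that vanishes in $L^1$, $\mathsf V(\mathsf R_K,\phi_K)$ depends only on $\tau$ and on the motions before time $s$. The test expectation is thus
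$$E[\Xi]\;E\big[g(\tau)\{\bar{\mathsf V}(\phi_K)-\rho_m\}\big]+o(1),$$
where $\bar{\mathsf V}(\phi)$ is the mean of $\mathsf V(\mathsf R,\phi)$ for fixed $\phi$. As a function of $\tau$, the term in braces is bounded and integrates to zero on each bin. Since $\tau$ has a density, the expression tends to zero.

(d) Take $U(t)=t$, $f=0$ and $I=[0,1]$. By (c),
$$\sqrt K\,E(\max W-\max\mathcal PW)\to\rho_m.$$
Here $\mathcal P$ is an orthogonal projection in the Cameron–Martin space, so $W-\mathcal PW$ is independent of $\mathcal PW$.

Restrict $\mathcal PW-\max\mathcal PW$ to the first bin where it vanishes, and apply Brownian scaling. This gives a polynomial $\pi_K$ on $[0,1]$, of degree at most $m$ and with maximum $0$. By (a) and the localisation in (b), the sequence $(\pi_K)$ is tight. With $W^\circ=W-\mathcal P_{1,m}W$ and $\Gamma(\pi)=E\max(\pi+W^\circ)$, independence gives
$$\sqrt K\,E(\max W-\max\mathcal PW)\ge E\,\Gamma(\pi_K).$$
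The function $\Gamma$ is continuous. It is strictly positive when $\max\pi=0$, because the expected maximum of two jointly Gaussian variables with nondegenerate difference exceeds both means. Tightness gives $\rho_m>0$. ∎

### 9.2. Proof of Proposition 1

Let $I=[v_0,v_1]$ be a union of bins and $B=W-W(v_0)$. Define
$$\mu_0^\pm=\max_I(\pm B-f),\quad\mu_1^\pm=\max_I(\pm\mathcal PB-f),\quad\mu_2^\pm=\max_I\big(\pm B-f-\rho_m\sqrt{hu}\big).$$
For $l=0,1,2$, let $\mathcal E_l(I)=\{\mu_l^-\le W(v_0)\le-\mu_l^+\}$. These events say, respectively, that on $I$
$$|W|\le f,\qquad|\mathcal PW|\le f,\qquad|W|\le f+\rho_m\sqrt{hu}.$$
We must show that $P(\mathcal E_1[0,V])-P(\mathcal E_2[0,V])=o(\sqrt h)$.

Since $\|f-\mathcal Pf\|_\infty\le Ch$, Lemma 5(b) and symmetry give
$$\|\mu_l^\pm-\mu_0^\pm\|_2\le C\sqrt h.\tag{13}$$
Also $-\mu_l^\pm\ge f_*-C\sup_I|B|$.

*Early times.* Put $v^{(i)}=U(\lfloor K2^{-i}\rfloor/K)$ for $2^i\le K$, so that $v^{(i)}\asymp2^{-i}$. By Lemma 4(a) and (13), the three events on $[v^{(i+1)},v^{(i)}]$ differ with probability at most $C\sqrt h\,2^{i/2}e^{-c2^i}$. On the first bin, all three hold except with probability $Ce^{-c/h}$.

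Fix $i_0$ and let $I=[v^{(i_0)},V]$. On $[0,v^{(i_0)}]$, replace $\mathcal E_1$ and $\mathcal E_2$ by $\mathcal E_0$. Then use Lemma 4(b) to remove this common event from the difference of the probabilities. This gives
$$|P(\mathcal E_1[0,V])-P(\mathcal E_2[0,V])|\le|P(\mathcal E_1(I))-P(\mathcal E_2(I))|+\epsilon(i_0)\sqrt h+o(\sqrt h),$$
where $\epsilon(i_0)\to0$ as $i_0\to\infty$.

*The main interval.* By the Arzelà–Ascoli theorem, it suffices to work along a sequence as in Lemma 5(c). Let $v_0=v^{(i_0)}$, and let $\Phi$ be the standard normal distribution function. Conditioning on $B$ gives $P(\mathcal E_l(I))=EF(\mu_l^+,\mu_l^-)$, where
$$F(y,y')=\big\{\Phi(-y/\sqrt{v_0})-\Phi(y'/\sqrt{v_0})\big\}_+.$$
The function $F$ is Lipschitz, and it is $C^1$ off the line $y+y'=0$.

The limit of $\mu_0^++\mu_0^-$ is a convex functional of Brownian motion, so its distribution function is log-concave. It is negative with positive probability, and therefore has no atom at $0$. With (13), a first-order expansion gives
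$$P(\mathcal E_1(I))-P(\mathcal E_2(I))=\sum_\pm E\big[\partial_\pm F(\mu_0^+,\mu_0^-)(\mu_1^\pm-\mu_2^\pm)\big]+o(\sqrt h).$$

We have $\mu_0^+-\mu_1^+=D+O(h)$. The limiting path has a unique maximiser and $u$ is equicontinuous, so
$$\mu_0^+-\mu_2^+=\rho_m\sqrt{hu(\tau)}+o(\sqrt h)\quad\text{in }L^1.$$
The derivative $\partial_+F(\mu_0^+,\mu_0^-)$ is a bounded functional of $X$ that converges in Wiener probability. By Lemma 5(c), the term with sign $+$ is $o(\sqrt h)$. The other term is treated in the same way, with $-W$ in place of $W$. Letting $i_0\to\infty$ concludes the proof. ∎

### 9.3. Proof of Proposition 2

By symmetry, it suffices to bound the probability that $\tilde W\le f$ everywhere while $W>f$ somewhere. We discard two events of probability $o(\sqrt h)$. The first is that $|W|$ reaches $f_*$ before time $V2^{-J/4}$. The second is that $|\xi_i|>s_j$ for some index of level $j\le J/2$.

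For $0\le k\le J/4$, let $\tau$ maximise $W-f$ on $[V2^{-k-1},V2^{-k}]$. If $W$ crosses $f$ in this interval and $\tilde W\le f$, then
$$0<(W-f)(\tau)\le|W-\tilde W|(\tau).\tag{14}$$

Put $s_j=0$ for $j>J$. Let $\omega_j$ be $C2^{j/2}$ times the oscillation of $W$ within distance $C2^{-j}$ of $\tau$. Integration by parts gives $|\xi_i|\le\omega_j$ whenever $i$ has level $j$ and $\tau\in J_i$. Let $\chi_j$ be the indicator that some such $i$ is bad. Outside the discarded events, the right side of (14) is at most
$$D_k=C\sum_{j\le J}2^{-j/2}s_j\chi_j+C\sum_{j>J/2}2^{-j/2}\omega_j1\{\omega_j>s_j\}.$$

By Lemma 5(a), the $\omega_j$ have uniformly bounded moments of every order. So $\|\omega_j1\{\omega_j>s_j\}\|_p\le C_{p,q}\min(1,s_j^{-q})$ for all $q$. Taking $q$ large, the second sum has $L^p$ norm at most $C\sqrt h$.

By (11), bounded overlap and independence, $E\chi_j\le Cs_j/R_j$. With $l=J-j$, the first sum has $L^p$ norm at most
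$$C\sqrt h\sum_{l\ge0}2^{(1/2+\kappa/4)l-(1/2+3\kappa/4)l/p}.$$
This series converges for $p>1$ close enough to $1$. For such $p$, we conclude that $\|D_k\|_p\le C\sqrt h$.

Let $v_0=V2^{-k-2}$ and $y=W(v_0)-(W-f)(\tau)$. For large $J$, every window used in $D_k$ lies to the right of $v_0$, because $j>J/2$ and $k\le J/4$. So $y$ and $D_k$ depend only on the bad set and on the increments of $W$ after $v_0$.

Event (14) implies $y<W(v_0)\le y+D_k$. By Lemma 4(a), its probability is at most $C\sqrt h\,2^{k/2}e^{-c2^k}$. Summing over $k$ proves Proposition 2, and with it Theorem 3. ∎
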